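\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A Short Proof that Convex Clustering Recovers Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering attaches to points $x_1,\dots,x_n\in\Real^p$ the centroids $u_1,\dots,u_n$ that minimize
\[
\sum_{i=1}^n\norm{x_i-u_i}^2+\gamma\sum_{i,j=1}^n w_{ij}\norm{u_i-u_j}.
\]
Chi and Steinerberger showed that when the affinities $w_{ij}$ decay quickly along the levels of a tree, the centroids trace out that tree as $\gamma$ grows. We deduce their theorem from one observation: moving all centroids of a cluster to a common point $z$ cannot lower the minimal energy. Taking for $z$ one of these centroids shows that the cluster has collapsed. Taking for $z$ the mean of its data shows where it has collapsed. The proof uses no derivatives, no dual variables and no induction, and its constants are explicit.
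\end{abstract}

\section{Introduction}

A hierarchical clustering sorts data into groups, called folders, then sorts the folders into larger folders, and continues until one folder is left. For the four numbers $0,1,10,11$, for example, one would first form $\{0,1\}$ and $\{10,11\}$ and then join these two pairs.

Convex clustering \citep{Pel05,Hoc11,Lin11} tries to find such a hierarchy by optimization. For data $x_1,\dots,x_n\in\Real^p$, affinities $w_{ij}=w_{ji}\ge0$ and a parameter $\gamma\ge0$, consider the energy
\begin{equation}\label{eq:energy}
E_\gamma(u)=\sum_{i=1}^n\norm{x_i-u_i}^2+\gamma\sum_{i,j=1}^n w_{ij}\norm{u_i-u_j},
\end{equation}
where the norm is Euclidean. The energy is strongly convex, so it has exactly one minimizer $u(\gamma)=(u_1(\gamma),\dots,u_n(\gamma))$. The map $\gamma\mapsto u(\gamma)$ is the solution path. In our example, take affinity $1$ within each pair and a small affinity $\varepsilon$ across the pairs. Each pair then collapses at $\gamma=1/2$, and the two pairs merge at $\gamma=5/(2\varepsilon)$.

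\subsection{Why Does the Path Follow the Tree?}

\citet[Theorem~1]{CS19} proved that this behavior is general: if the affinities drop by a small enough factor at each level of a prescribed tree, the folders collapse level by level. Their proof starts from a geometric lemma on the directions in which a finite set is seen from one of its extreme points. They perturb coinciding centroids to make the energy differentiable, obtain a descent direction from the lemma, move the centroids one at a time, and then induct on the levels.

A more direct explanation is available. Collapsing a folder in a single step saves an amount proportional to its spread and to the large affinities inside it. The cost is also at most proportional to the spread, with a factor that involves only the diameter of the data and the small affinities leaving the folder. Once the first factor exceeds the second, a minimizer must have spread zero.

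\subsection{Contributions}

We turn this explanation into a complete proof, which is contained in Section~\ref{sec:proofs}. The inequality that collapses a folder also keeps different folders apart, a step for which the original argument gives no estimate.

The simplest alternative route that we know goes through the recovery of a single partition. After work of \citet{Zhu14} and \citet{Pan17} on equal affinities, \citet[Theorem~5]{STY21} gave, for general affinities, an interval of $\gamma$ on which a partition with distinct means is recovered. Applied to each level, their theorem yields intervals like ours, with better constants. Its proof solves a reduced problem with one centroid per folder, extracts subgradients from that solution, extends them to a dual certificate for the full problem, and checks that the certificate is feasible and satisfies the optimality equations. \citet[Theorem~1]{YG20} carry this method over to other data-fidelity terms. We need neither the reduced problem nor the certificate, and we use no optimality condition beyond the definition of a minimizer.

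The principle behind our argument is classical. It is exact penalization: a sufficiently large multiple of the distance to a set forces the minimizers of a Lipschitz function into that set \citep[Proposition~2.4.3]{Cla83}. Its closest use in clustering that we know is by \citet[Theorem~2 and Lemma~1]{YG20}. They bound the centroids by a projection and replace groups of centroids by their averages, in order to show that a trimmed penalty enforces a cardinality constraint. Our contribution is to notice that such a comparison, made for one folder at a time, proves the whole tree theorem.

\subsection{Outline}

Section~\ref{sec:setup} fixes notation and states the theorem. Section~\ref{sec:lemma} states the one lemma we need, and Section~\ref{sec:proofs} proves both. Section~\ref{sec:ext} treats variants, and Section~\ref{sec:disc} comments on the method. The appendices contain two complements that the proof of the theorem does not use.

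\section{Setup and Overview of Main Result}\label{sec:setup}

We keep the setting of \citet{CS19}. Write $[n]=\{1,\dots,n\}$, let $K$ be the convex hull of the data, and let $D$ be its diameter. We assume $D>0$, since otherwise the path is constant. The \emph{mean} of a nonempty set $F\subset[n]$ is $\bar x_F=|F|^{-1}\sum_{i\in F}x_i$.

\subsection{Partition Tree}

A partition tree is a sequence $\cP_0,\dots,\cP_L$ of partitions of $[n]$, each refining the next, that starts with the singletons and ends with $\{[n]\}$. The members of $\cP_l$ are the \emph{folders} of level $l$. Two different folders of level $l$ are \emph{siblings} if they lie in the same folder of level $l+1$.

\subsection{Weighted Tree Graph}

Fix $0<\varepsilon<1$. Join each folder of level $l<L$ to its parent by an edge of weight $\varepsilon^l$, and for $i\ne j$ let $w_{ij}$ be the least weight on the path from $\{i\}$ to $\{j\}$. Thus $w_{ij}=\varepsilon^{m-1}$, where $m$ is the first level at which $i$ and $j$ share a folder. The proof uses only that, for $i\neq j$ and every $l$,
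\begin{equation}\label{eq:scales}
\begin{aligned}
w_{ij}&\ge\varepsilon^{l-1}&&\text{if $i$ and $j$ share a folder of level $l$,}\\
w_{ij}&\le\varepsilon^{l}&&\text{if they do not.}
\end{aligned}
\end{equation}

\subsection{Main Result}

The tree need not be related to the positions of the data, so centroids may cross on their way. Like \citet[Remark~3]{CS19}, we distinguish a crossing from a fusion. The indices $i$ and $j$ \emph{meet} at $\gamma$ if $u_i(\gamma)=u_j(\gamma)$, and they are \emph{fused} at $\gamma$ if they meet at every $\gamma'\ge\gamma$. Let $\cQ(\gamma)$ be the partition of $[n]$ into fused classes. It can only become coarser as $\gamma$ grows. The path \emph{traces out the tree} if $\cQ(\gamma)$ passes through all of $\cP_0,\dots,\cP_L$. In that case, all that can happen between two consecutive levels is that siblings fuse.

Let $\delta\in(0,D]$ be the smallest nonzero distance between the means of two folders of the same level. Put
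\[
\varepsilon_0=\frac{\delta}{16nD},\qquad t_0=0,\qquad t_l=\frac{4D}{\varepsilon^{l-1}}\quad(1\le l\le L),
\]
and
\[
I_l=\Big[t_l,\ \frac{\delta}{4n\varepsilon^l}\Big)\quad(0\le l<L),\qquad I_L=[t_L,\infty).
\]
For $l<L$ the right endpoint of $I_l$ is $\varepsilon_0t_{l+1}$. Hence for $\varepsilon<\varepsilon_0$ these intervals are nonempty, disjoint and in increasing order.

\begin{theorem}[Chi--Steinerberger, in explicit form]\label{thm:main}
For any data, any partition tree and any $\varepsilon\in(0,\varepsilon_0)$, the following hold.
\begin{enumerate}
\item[(i)] If $F\in\cP_l$ and $\gamma\ge t_l$, the centroids $u_i(\gamma)$, $i\in F$, all equal one point $u_F(\gamma)$, and
\[
\norm{u_F(\gamma)-\bar x_F}\le 2n\gamma\varepsilon^l .
\]
For $\gamma\ge\gamma_0:=t_L$, every centroid equals the mean of the data.
\item[(ii)] If $\gamma\in I_l$ and $F,F'\in\cP_l$ have different means, then $u_F(\gamma)\ne u_{F'}(\gamma)$.
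\item[(iii)] Unless two siblings have the same mean, $\cQ(\gamma)=\cP_l$ for all $l$ and all $\gamma\in I_l$. That is, the path traces out the tree.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks}
\begin{enumerate}
\item For $1\le l<L$, the endpoints of $I_l$ have ratio $\varepsilon_0/\varepsilon$. The pauses between successive stages therefore become arbitrarily long as $\varepsilon\to0$.
\item Part (i) is what the original proof establishes, and it holds for all data. The exception in (iii) is not mentioned in the original statement, but it cannot be removed or narrowed. If two siblings of level $l$ have the same mean, as with the pairs of numbers $\{-1,1\}$ and $\{-2,2\}$, then $\cP_l$ appears for no $\gamma$ and no $\varepsilon$ (Appendix~\ref{app:equal}). So (iii) covers exactly the data for which its conclusion is true.
\item If all folders of level $l$ have different means, (i) and (ii) show that $\cP_l$ can be read off from the single minimizer $u(\gamma)$, for any $\gamma\in I_l$.
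\end{enumerate}

\section{A Collapsing Lemma}\label{sec:lemma}

The lemma concerns one set of indices and arbitrary affinities. It says that a set with strong ties inside and weak ties to the outside collapses to a point near its own mean, whatever the other centroids do.

\begin{lemma}
Let $F\subset[n]$ be nonempty, and let $a,b\ge0$ satisfy
\[
w_{ij}\ge a\quad\text{for distinct }i,j\in F,\qquad\quad \sum_{j\notin F}w_{ij}\le b\quad\text{for }i\in F.
\]
If $\gamma\,(a|F|-2b)>2D$, then the centroids $u_i(\gamma)$, $i\in F$, all equal one point $u_F$, and $\norm{u_F-\bar x_F}\le2\gamma b$.
\end{lemma}

The lemma does not ask whether the subfolders of $F$ have already collapsed. This is why we need no induction.

\section{Proofs}\label{sec:proofs}

\subsection{Collapsing Lemma}

\begin{proof}
Write $u=u(\gamma)$. The nearest-point projection onto $K$ is $1$-Lipschitz and fixes the data, so applying it to all centroids increases no term of $E_\gamma$. By uniqueness of the minimizer, every $u_i$ lies in $K$.

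Now move all $u_i$ with $i\in F$ to a point $z$. The penalty terms inside $F$ vanish, and the distance from $u_i$ to a centroid outside $F$ grows by at most $\norm{u_i-z}$. The energy cannot decrease, so
\begin{equation}\label{eq:key}
\gamma a\sum_{i,j\in F}\norm{u_i-u_j}\ \le\ \sum_{i\in F}\Big(\norm{x_i-z}^2-\norm{x_i-u_i}^2\Big)+2\gamma b\sum_{i\in F}\norm{u_i-z}.
\end{equation}

First choose $z$ among the $u_j$, $j\in F$, so that $S=\sum_{i\in F}\norm{u_i-z}$ is smallest. The left side of \eqref{eq:key} is then at least $\gamma a|F|S$. Since $x_i,u_i,z\in K$, factoring the difference of squares gives $\norm{x_i-z}^2-\norm{x_i-u_i}^2\le2D\norm{u_i-z}$. Therefore
\[
\gamma a|F|\,S\le(2D+2\gamma b)\,S,
\]
and the hypothesis forces $S=0$. So the $u_i$, $i\in F$, all equal one point $u_F$.

Next choose $z=\bar x_F$, and let $r=\norm{u_F-\bar x_F}$. Because $\sum_{i\in F}\norm{x_i-u_F}^2=\sum_{i\in F}\norm{x_i-\bar x_F}^2+|F|r^2$, inequality \eqref{eq:key} reads
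\[
0\le-|F|r^2+2\gamma b|F|r .
\]
Hence $r\le2\gamma b$.
\end{proof}

\subsection{Main Theorem}

\begin{proof}
(i) Let $F\in\cP_l$ with $l\ge1$, and let $\gamma\ge t_l$. By \eqref{eq:scales} we may take $a=\varepsilon^{l-1}$ and $b=n\varepsilon^l$. Since $2n\varepsilon<1/2$,
\[
\gamma\,(a|F|-2b)\ge\gamma\varepsilon^{l-1}(1-2n\varepsilon)>2D,
\]
and the Lemma gives the claim. For $F=[n]$ we may even take $b=0$, so that $u_F=\bar x_F$. For $l=0$ the folder is a singleton, so the Lemma applies to every $\gamma>0$ with $b=n$ and $a$ as large as we like, while $u(0)=x$.

(ii) Here $l<L$, and $\gamma\in I_l$ gives $2n\gamma\varepsilon^l<\delta/2$. By (i), each of $u_F,u_{F'}$ is closer than $\delta/2$ to its folder's mean, and the two means are at least $\delta$ apart.

(iii) Let $\gamma\in I_l$. By (i), indices in the same folder of level $l$ are fused at $\gamma$. If $i$ and $j$ lie in different folders of level $l$, let $m\ge l$ be the last level at which their folders differ. Those two folders are siblings, so by (ii) $i$ and $j$ meet nowhere in $I_m$. Since $I_m$ contains a value $\gamma'\ge\gamma$, they are not fused at $\gamma$.
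\end{proof}

\section{Extensions of the Main Theorem}\label{sec:ext}

\citet[Remarks~1 and~3, Section~5]{CS19} point to three directions beyond their theorem. The first two need no new argument.

\paragraph{Other affinities.} Let $a_0,\dots,a_L>0$ satisfy $a_{l+1}\le\varepsilon a_l$, where $\varepsilon<\varepsilon_0$. Suppose that distinct $i,j$ have $w_{ij}\ge a_l$ if they share a folder of level $l$, and $w_{ij}\le\varepsilon a_l$ if they do not. Then Theorem~\ref{thm:main} and its proof hold with $\varepsilon^{l-1}$ replaced by $a_l$ and $\varepsilon^l$ by $\varepsilon a_l$ throughout. The affinities within a level need not be equal or even comparable.

\paragraph{Other norms and data-fidelity terms.} Consider the energy
\[
\phi(u)+\gamma\sum_{i,j=1}^n w_{ij}\norm{u_i-u_j}_X,
\]
where $\norm{\cdot}_X$ is any norm and $\phi:\Real^{np}\to\Real$ is locally Lipschitz with bounded sublevel sets. Every minimizer has $\phi(u)\le\phi(0)$, so its centroids lie in a ball $B$ that depends on neither $\gamma$ nor the affinities. Redefine $D>0$ so that $|\phi(u)-\phi(v)|\le2D\sum_i\norm{u_i-v_i}_X$ on $B^n$. The first choice of $z$ in the Lemma works as before. Thus for $\varepsilon<1/(4n)$ and $\gamma\ge t_l$, every minimizer is constant on each folder of level $l$, even if $\phi$ is not convex. If $\phi$ is the sum of squares and $\norm{\cdot}_X\le c\norm{\cdot}$, the second choice gives $r\le2c\gamma b$, and all of Theorem~\ref{thm:main} follows with adjusted constants.

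\paragraph{Absence of crossings.} Crossings do occur. For the numbers $0,3,1$ with the first two in one folder and $\varepsilon$ small, the first centroid has to pass the third on its way to a point near $3/2$. Chi and Steinerberger remark, without proof, that this does not happen for data that reflect the tree or for generic data. The example is stable under perturbation, so the second claim needs $p\ge2$. Appendix~\ref{app:cross} proves the following version of both claims.

\begin{proposition}
Fix a partition tree, and assume one of the following.
\begin{enumerate}
\item[(a)] At each level, the data of different folders have disjoint convex hulls.
\item[(b)] $p\ge2$, and the data lie outside a certain Lebesgue null subset of $\Real^{np}$.
\end{enumerate}
Then for all sufficiently small $\varepsilon$ and all $\gamma\ge0$, indices that meet at $\gamma$ are fused at $\gamma$.
\end{proposition}

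\section{Discussion}\label{sec:disc}

Tree recovery comes down to a competition between two quantities that are both linear in the spread of a folder. The energy fails to be differentiable precisely where centroids coincide, which is why arguments based on first-order conditions need either perturbations or subgradients. A comparison of two values of the energy avoids both.

The price is some loss in the constants: for the sum of squares, the certificate of \citet{STY21} gives wider intervals. Our lemma also requires every pair inside a folder to have positive affinity, so it does not cover sparse nearest-neighbor affinities as it stands.

\appendix

\section{Siblings with Equal Means}\label{app:equal}

Call $C\subset[n]$ a \emph{block} if it is a union of folders of one level that have the same parent. For the affinities of Section~\ref{sec:setup}, an index $k$ outside a block $C$ has the same affinity $\omega_k$ to every member of $C$. By convexity of the norm, replacing the centroids of $C$ by their average therefore does not increase the penalty.

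Let $F,F'\in\cP_l$ be siblings with $\bar x_F=\bar x_{F'}$, and suppose that $u(\gamma)$ is constant on $F$ and on $F'$. On such configurations, the data-fidelity terms of the block $C=F\cup F'$ equal $\sum_{i\in C}\norm{u_i-\bar x_F}^2$ plus a constant. Averaging over $C$ does not increase this sum either. By uniqueness, $u(\gamma)$ is constant on $C$. So $\cP_l$ is never the partition into meeting classes, nor the partition into fused classes.

\section{Proof of the Proposition}\label{app:cross}

We show that for small $\varepsilon$ every class of meeting indices is a block, and then that such a class never splits. The first step uses a standard stability estimate for strongly convex energies, as in \citet{DM22}. The second adapts the no-splitting theorem of \citet{CGR17} for equal affinities.

\begin{proof}
\emph{Step 1.} Let $\varepsilon<\varepsilon_0$. There is nothing to prove for $\gamma\ge t_L$, so let $\gamma\in[t_l,t_{l+1}]$ with $l<L$, and put $s=\gamma\varepsilon^l\in[0,4D]$. By Theorem~\ref{thm:main}, $u(\gamma)$ lies in the space $V$ of configurations that are constant on each folder of level $l$. On $V$ we have $E_\gamma=H_s+R$, where
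\[
H_s(y)=\norm{x-y}^2+sJ(y),\qquad J(y)=\sum_{G\in\cP_{l+1}}\sum_{i,j\in G}\norm{y_i-y_j},
\]
and $R\ge0$ collects the remaining pairs, whose coefficients are $\gamma w_{ij}\le4D\varepsilon$. Let $v(s)$ minimize $H_s$ on $V$. The function $v$ does not depend on $\varepsilon$, and strong convexity gives
\begin{equation}\label{eq:strong}
\norm{y-v(s)}^2\le H_s(y)-H_s(v(s))\qquad(y\in V).
\end{equation}
Adding two instances of \eqref{eq:strong} gives $2\norm{v(s)-v(s')}^2\le|s-s'|\,|J(v(s))-J(v(s'))|$, so $v$ is Lipschitz in $s$. The same argument shows that it is $1$-Lipschitz in $x$.

Minimizing $H_s$ is a separate problem for each $G\in\cP_{l+1}$. By projection, $v_i(s)$ lies in the convex hull of the data of $G$ whenever $i\in G$. Since $E_\gamma(u(\gamma))\le E_\gamma(v(s))$, inequality \eqref{eq:strong} now yields
\begin{equation}\label{eq:close}
\norm{u(\gamma)-v(s)}^2\le R(v(s))\le4n^2D^2\varepsilon .
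\end{equation}

We claim that $v_i(s)\ne v_j(s)$ for all $s\in[0,4D]$ if $i\in G$ and $j\notin G$. Under (a), the two points lie in disjoint hulls. For (b), translate the data of $G$ by a vector $q$. This translates $v_i(s)$ by $q$ and leaves $v_j(s)$ unchanged. So the claim can fail only if $q$ lies on the Lipschitz curve $\{v_j(s)-v_i(s):s\ge0\}$, which is a null set when $p\ge2$. The data for which the claim fails form a closed set, and by Fubini's theorem this set is null. We exclude the finitely many null sets that arise in this way.

By compactness, $\norm{v_i(s)-v_j(s)}$ has a positive lower bound on $[0,4D]$. By \eqref{eq:close}, for small $\varepsilon$ no two indices from different folders of level $l+1$ meet on $[t_l,t_{l+1}]$. Hence every class of meeting indices is a block.

\emph{Step 2.} Let the block $C$ be a full class of indices meeting at $\gamma$. Every configuration can be written as $y+h$, where $y$ has a constant value $y_C$ on $C$, and $h$ vanishes off $C$ and has $\sum_ih_i=0$. Then
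\begin{align*}
E_\gamma(y+h)-E_\gamma(y)={}&\norm h^2+\Big[\gamma\sum_{i,j\in C}w_{ij}\norm{h_i-h_j}-2\langle x,h\rangle\Big]\\
&+2\gamma\sum_{k\notin C}\omega_k\sum_{i\in C}\big(\norm{y_C+h_i-y_k}-\norm{y_C-y_k}\big).
\end{align*}
The last line is nonnegative by convexity. For $y=u(\gamma)$ it is $O(\norm h^2)$, because $y_k\ne y_C$ and the linear terms cancel. The bracket is positively homogeneous in $h$, so minimality of $u(\gamma)$ forces it to be nonnegative for all $h$. It does not depend on $y$, and it is nondecreasing in $\gamma$. Thus for $\gamma'\ge\gamma$ we have $E_{\gamma'}(y+h)\ge E_{\gamma'}(y)+\norm h^2$ for all $y$ and $h$, and $u(\gamma')$ is constant on $C$.
\end{proof}

\end{document}
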